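# Local Exchange at Almost All Points Does Not Imply Closeness to M-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota proved that a function on an integral base set is M-concave once it satisfies the exchange inequality for all neighboring pairs of points. We show that this theorem collapses when "all" is weakened to "almost all". For every fixed $\varepsilon>0$ and all large even $n$, we construct a function on the $n/2$-element subsets of an $n$-element set that agrees with no M-concave function on more than an $\varepsilon$ fraction of its domain. Yet around all but a $2^{-n^{1/25}}$ fraction of the points, it coincides with some M-concave function on a ball of radius $n^{1/26}$. The construction also shows that testing M-concavity on this domain, or the gross substitutes property on the Boolean cube, requires $2^{\Omega(n^{1/24})}$ value queries for every fixed relative Hamming distance in $(0,1)$. The bound allows adaptive algorithms with two-sided error. It also holds for testing matroid rank functions at distance $1/10$.

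**Keywords:** M-concave function, valuated matroid, gross substitutes, local exchange property, property testing.

**AMS Classifications:** 90C27, 05B35, 68Q17.

## 1 Introduction

Many classes of functions can be described by conditions that each involve only a few values. Such a description may be useful in two ways:

- If every condition holds, the function belongs to the class.
- If nearly every condition holds, the function can be brought into the class by changing a small fraction of its values. Membership can then be tested by sampling.

Additivity on a finite group has both features (Blum–Luby–Rubinfeld [4]). M-concavity has the first. For functions on the $k$-element subsets of a finite set, M-concavity is the following axiom of Dress–Wenzel [6] for valuated matroids:

**(EXC)** For all $X,Y$ and every $u\in X-Y$, some $v\in Y-X$ satisfies
$$\omega(X)+\omega(Y)\le \omega(X-u+v)+\omega(Y+u-v).$$

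Murota [11, Theorem 3.1] proved, for arbitrary integral base sets, that only pairs two exchanges apart need be checked (see also Dress–Wenzel [5]). His characterizations of M-concavity by maximizers, by concave extensions and by conjugates all rest on this local exchange theorem. Its counterpart on the Boolean cube characterizes the gross substitutes valuations of economics, also called M$^\natural$-concave functions [7], [16].

There are reasons to hope for the second feature as well. Valuated matroids of rank two are essentially tree metrics, and these can be tested with a number of queries independent of the number of points (Parnas–Ron [14]). Submodularity and related classes of bounded valuations can be tested with a constant number of queries when distance is measured in an $\ell_p$ norm (Blais–Bommireddi [2]).

The closest earlier work is that of Seshadhri–Vondrák [18] on submodularity in Hamming distance. They gave a tester with $(1/\delta)^{O(\sqrt n\log n)}$ queries for distance $\delta$. They also gave examples whose density of violated local conditions is polynomially smaller than their distance. Blais–Brody–Matulef [3] proved an $\Omega(n)$ lower bound for that problem. Lower bounds for deciding matroid properties exactly (Jensen–Korte [8]) and for learning rank functions (Balcan–Harvey [1]) compare one matroid with another, so they do not address the distance from the whole class. To our knowledge, no superpolynomial lower bound at constant distance was known for testing valuated matroids, gross substitutes, or matroid rank functions.

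This paper answers three questions on how far the local exchange theorem can be strengthened. Here $n$ is the size of the ground set, $\varepsilon>0$ is fixed, and $n$ is large.

- Does exchange for almost all pairs force even a small agreement with an M-concave function? It does not. On the middle layer of the cube, a failure rate of at most $2^{-n^{1/25}}$ is compatible with agreement at most $\varepsilon$ (Theorem 3.3).
- Does it help to inspect larger neighborhoods? The same theorem shows that balls of radius $n^{1/26}$ do not suffice.
- Could a different, possibly adaptive, test succeed? Every test needs $2^{\Omega(n^{1/24})}$ values (Theorem 3.2). On the cube this remains so even if the input is promised to be monotone and submodular (Remark 3.1).

The proof starts from a global consequence of (EXC): the vectors $(\omega(A+t))_{t\in T}$ can display only a limited number of patterns (Section 2). We encode an exponentially long table in a set function (Section 4). A random table yields an M$^\natural$-concave function with high probability, whereas a table with hidden groups yields too many patterns. These patterns occur at very few sets. Convolution with graphic matroids of nearly critical random graphs, followed by a direct sum, spreads them over the whole cube (Sections 5 and 6). Finally, the hidden groups cannot be detected with few queries (Section 7).

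## 2 Preliminaries

### 2.1 Definitions

We write $[m]=\{1,\dots,m\}$, and call the family $\binom Vk$ of $k$-element subsets of $V$ a *layer*. For sets in the same layer put $d(X,Y)=|X-Y|$. All functions take finite real values. A function on a layer is *M-concave* if it satisfies (EXC). A function on $2^V$ is *layerwise M-concave* if its restriction to every layer is M-concave.

A function $f:2^V\to\mathbf R$ is *M$^\natural$-concave* if, for all $X,Y$ and $u\in X-Y$, the sum $f(X)+f(Y)$ is at most $f(X-u)+f(Y+u)$ or at most $f(X-u+v)+f(Y+u-v)$ for some $v\in Y-X$. Matroid rank functions are examples [12].

The *agreement* of two functions on a finite domain is the fraction of points at which they are equal. An *algorithm* queries function values, possibly adaptively and at random, and then accepts or rejects. Only the number of queries is restricted. Its *advantage* for two distributions of inputs is the absolute difference of its acceptance probabilities.

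### 2.2 Known properties

For distinct $a,b\notin Y$ put
$$f_{ab}(Y)=f(Y+a+b)-f(Y+a)-f(Y+b)+f(Y).$$

**Theorem 2.1** ([7], [13], [16]) *A function $f:2^V\to\mathbf R$ is M$^\natural$-concave if and only if all $f_{ab}(Y)$ are nonpositive and, for all distinct $a,b,c\notin Y$, the maximum of $f_{ab}(Y),f_{ac}(Y),f_{bc}(Y)$ is attained at least twice. Every M$^\natural$-concave function is layerwise M-concave.* □

We also use the set function form of Murota's convolution theorem.

**Theorem 2.2** ([11, Theorem 6.10], [12, Chapter 6]) *If $f_i:2^{V_i}\to\mathbf R$ is M$^\natural$-concave for $i=1,2$, then so is*
$$X\mapsto\max\{f_1(X_1)+f_2(X_2)\mid X=X_1\sqcup X_2,\ X_i\subseteq V_i\}\qquad(X\subseteq V_1\cup V_2).$$
□

In particular, sums over disjoint ground sets preserve M$^\natural$-concavity. Each of the three concavity properties above is also preserved when some elements are fixed to be present or absent.

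### 2.3 A bound on the number of patterns

The formula (2.1) below is the parametrization of a local tropical linear space given by Rincón [17]. We use it for counting.

**Lemma 2.3** *Let $\omega$ be M-concave on $\binom V{r+1}$, let $T\subseteq V$ with $|T|\ge r+1$, and let $\Lambda$ be a set of $Q$ real numbers. At most $\binom{|T|}{r+1}Q^{r+1}$ vectors in $\Lambda^T$ have the form $(\omega(A+t))_{t\in T}$ with $A\in\binom{V-T}r$.*

(Proof) Put $x_t=\omega(A+t)$, and choose $I\in\binom T{r+1}$ maximizing $\omega(I)-\sum_{i\in I}x_i$. For $t\in T-I$ we have
$$x_t=\max_{i\in I}\,[\,x_i+\omega(I-i+t)-\omega(I)\,].\tag{2.1}$$
Indeed, "$\ge$" follows from the choice of $I$, and "$\le$" is (EXC) for the pair $(A+t,I)$ and the element $t$. Hence $x$ is determined by $I$ and $(x_i)_{i\in I}$. □

## 3 Limits of the Local Exchange Property

### 3.1 Theorems

Let $|V|=n$. The main result is the following.

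**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$, there are distributions $\mathcal Y$ and $\mathcal N$ of integer-valued functions on $2^V$ with the following properties.*

(1) *Every function in the support of $\mathcal Y$ is M$^\natural$-concave.*

(2) *Every function in the support of $\mathcal N$ has agreement at most $\varepsilon$ with every layerwise M-concave function.*

(3) *An algorithm making at most $q$ queries has advantage at most $q^2\,2^{-cn^{1/24}}$ for $\mathcal Y$ and $\mathcal N$.*

*For $\varepsilon=9/10$, the distribution $\mathcal Y$ can be chosen to be supported on matroid rank functions.* □

An *$\varepsilon$-agreement test* for a class of functions is an algorithm with two guarantees, each holding with probability at least $2/3$. It accepts every member of the class, and it rejects every function whose agreement with each member is at most $\varepsilon$. The smaller $\varepsilon$ is, the weaker this requirement becomes.

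**Theorem 3.2** *For fixed $\varepsilon\in(0,1)$, an $\varepsilon$-agreement test needs $2^{\Omega(n^{1/24})}$ queries for each of the following classes:*

(a) *M$^\natural$-concave functions on $2^V$;*

(b) *M-concave functions on $\binom V{n/2}$, for even $n$;*

(c) *matroid rank functions on $2^V$, provided $\varepsilon\ge 9/10$.* □

**Theorem 3.3** *For every $\varepsilon\in(0,1)$ and all sufficiently large even $n$, there is $\omega:\binom V{n/2}\to\mathbf Z$ with the following properties, where $\delta=2^{-n^{1/25}}$.*

(1) *The agreement of $\omega$ with every M-concave function is at most $\varepsilon$.*

(2) *For all but a $\delta$ fraction of the sets $X$, some M-concave function on $\binom V{n/2}$ equals $\omega$ on $\{Y\mid d(X,Y)\le n^{1/26}\}$.*

(3) *For each $j\in[n/2]$, the condition in* (EXC) *holds for all but a $\delta$ fraction of the pairs $(X,Y)$ with $d(X,Y)=j$.* □

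The case $j=2$ of (3) is the hypothesis of the local exchange theorem with a $\delta$ fraction of exceptions.

**Remark 3.1** The functions constructed for Theorem 3.1 have all marginal values $F(X+u)-F(X)$ in $[0,\lambda]$, where $\lambda$ depends only on $\varepsilon$. Adding $\lambda\bigl(n|X|-\binom{|X|}2\bigr)$ makes all of them monotone and submodular. This preserves (1) by Theorem 2.1, and it does not affect (2) or (3). Thus Theorem 3.2(a) holds even for monotone submodular inputs. □

### 3.2 Reduction to Theorem 3.1

**Lemma 3.4** *For even $n$, assertions* (1)–(3) *of Theorem 3.1 also hold for functions on $\binom V{n/2}$, with "M-concave" in place of both "M$^\natural$-concave" and "layerwise M-concave".*

(Proof) Split $V$ into sets $V_1,V_2$ of size $n'=n/2$. Apply Theorem 3.1 to $V_1$ with $\varepsilon/2$, and replace each function $F$ by $\omega(X)=F(X\cap V_1)$. Assertions (1) and (3) carry over, with a smaller $c$.

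For (2), let $\omega'$ be M-concave. For each $j$ choose $Z_j\in\binom{V_2}{n'-j}$ maximizing the number $A_j$ of sets $X\in\binom{V_1}j$ with $\omega'(X\cup Z_j)=F(X)$. The function $X\mapsto\omega'(X\cup Z_{|X|})$ is layerwise M-concave, so $\sum_jA_j\le(\varepsilon/2)2^{n'}$. The agreement of $\omega$ and $\omega'$ is therefore at most
$$\binom{2n'}{n'}^{-1}\sum_j\binom{n'}jA_j\le\frac{2\sqrt{n'}}{4^{n'}}\cdot\frac{2^{n'}}{\sqrt{n'}}\sum_jA_j\le\varepsilon .$$
□

An agreement test has advantage at least $1/3$. Hence Theorem 3.2 follows from Theorem 3.1 and Lemma 3.4.

For Theorem 3.3, consider the following algorithm. It queries the ball of radius $n^{1/26}$ around a uniformly random set. For each $j$ it also queries a uniformly random pair at distance $j$, together with all sets obtained from that pair by one exchange. It accepts if and only if some M-concave function is consistent with all the answers.

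This takes $2^{O(n^{1/26}\log n)}$ queries, and M-concave inputs are always accepted. By Lemma 3.4, the algorithm rejects an input from $\mathcal N$ with probability at most $\delta$ when $n$ is large. Some $\omega$ in the support of $\mathcal N$ is thus rejected with probability at most $\delta$, and this $\omega$ satisfies (1)–(3).

The rest of the paper proves Theorem 3.1.

## 4 Functions Defined by Tables

### 4.1 Tables

Fix integers $C\ge4$ and $Q\ge2$, to be specified in Section 7.3. Constants in $O(\cdot)$ may depend on them. Let $r$ be a large multiple of $4$, and put
$$\lambda=Q-1,\qquad \tau=2Cr,\qquad \ell=8\tau,\qquad N=2^rQ^\tau .$$
Since $N^22^\ell=2^{O(r)}$, we can fix an integer $z$, independent of $r$, with
$$N^2\,2^\ell\,z^{-r/4}\le2^{-r}.\tag{4.1}$$

A *table* is a list of $N$ *entries* $(w_a,h_a)$, indexed by $a\in[N]$. Each entry consists of a *word* $w_a\in[z]^\ell$ and a vector of *heights* $h_a\in\{0,\dots,\lambda\}^\ell$. A table is *separated* if the words of any two entries agree in fewer than $r/2$ positions.

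In a *uniform table* the entries are independent and uniformly distributed. Such a table fails to be separated with probability at most $N^22^\ell z^{-r/2}\le2^{-r}$.

A *planted table* is drawn by the following independent uniform choices.

1. For each $\gamma\in[2^r]$, choose $J_\gamma\in\binom{[\ell]}\tau$ and a partial word $w^\gamma\in[z]^{J_\gamma}$.
2. Choose a bijection $a\mapsto(\gamma(a),\pi(a))$ from $[N]$ to $[2^r]\times\{0,\dots,\lambda\}^\tau$. We call $\gamma(a)$ the *group* of $a$.
3. On $J_{\gamma(a)}$, listed in increasing order, set $w_a=w^{\gamma(a)}$ and $h_a=\pi(a)$. Choose all other coordinates of $w_a$ and $h_a$ at random.

Thus the entries of a group share their letters on $J_\gamma$, and they display every height pattern on $J_\gamma$ exactly once.

### 4.2 Bundles

We now assign table indices to many subsets of a small set. This assignment does not depend on the table.

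**Lemma 4.1** *There are an integer $k=\Theta(r)$, a set $U$ of size $2k$, and a family $\mathcal S\subseteq\binom Uk$ with $|\mathcal S|\ge\frac18\binom{2k}k$, such that the following holds with $y=5k^2\ell$. The family $\mathcal S$ is partitioned into* bundles *of $N$ sets, each bundle carries a* tag *in $[y]^\ell$, and:*

(B1) *The sets of a bundle contain a common* kernel *of size $k-r$.*

(B2) *Distinct sets $S,S'$ in one bundle satisfy $d(S,S')\ge r/2$.*

(B3) *If $S,S'$ lie in different bundles, the tags of these bundles agree in fewer than $d(S,S')$ positions.*

(Proof) Let $k=\kappa r$ for a large integer constant $\kappa$. Take a maximal collection of disjoint subfamilies of $\binom Uk$, each of size $2N$ and satisfying (B1) and (B2).

A set of size $k-r$ has $\binom{k+r}r\ge\kappa^r$ supersets of size $k$. The number of these at distance less than $r/2$ from a given one is at most
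$$\sum_{j<r/2}\binom rj\binom kj\le2^r(2\mathrm e\kappa)^{r/2}=:\Delta .$$
Fewer than $2N\Delta$ of the supersets are unused, since otherwise a further subfamily could be chosen greedily. Averaging over all sets of size $k-r$, the unused fraction of $\binom Uk$ is at most $2N(8\mathrm e/\kappa)^{r/2}$. This is at most $1/2$ when $\kappa$ is large.

Give the subfamilies independent uniform tags. Call a used set $S$ *spoiled* if (B3) fails for $S$ and some $S'$ in another subfamily. This happens with probability at most
$$\sum_{j\ge1}k^{2j}(\ell/y)^j=1/4 .$$
Fix tags that spoil at most a quarter of the used sets. At least half of the subfamilies then contain $N$ unspoiled sets. Keep $N$ such sets from each of these subfamilies. □

Number the sets of each bundle by $[N]$. For $S\in\mathcal S$, let $a(S)$ be its number and $p_S$ the tag of its bundle.

### 4.3 The function of a table

Let $W=[\ell]\times[y]\times[z]$, disjoint from $U$, so that $|W|=\Theta(r^4)$. Given a table, define for each $S\in\mathcal S$ a map $\eta_S:U\cup W\to\{0,\dots,\lambda\}$ by
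$$\eta_S(u)=\lambda\quad(u\in S),\qquad \eta_S\bigl(i,\,p_S(i),\,w_{a(S)}(i)\bigr)=h_{a(S)}(i)\quad(i\in[\ell]),$$
and $\eta_S=0$ elsewhere. For $Y\subseteq U\cup W$ put
$$g(Y)=\begin{cases}\displaystyle\max_{S\in\mathcal S}\ \min_{u\in Y}\eta_S(u)&(|Y|\ge k+1)\\ 0&(|Y|\le k),\end{cases}\qquad f(Y)=\lambda\min(|Y|,k+1)-g(Y).\tag{4.2}$$
For every table, $f(\emptyset)=0$ and all marginal values of $f$ lie in $[0,\lambda]$. Since no other member of $\mathcal S$ contains $S$, we also have
$$f(S+t)=\lambda(k+1)-\eta_S(t)\qquad(S\in\mathcal S,\ t\in W).\tag{4.3}$$

**Lemma 4.2** *If the table is separated, then $f$ is M$^\natural$-concave.*

(Proof) For distinct $S,S'$, the supports of $\eta_S$ and $\eta_{S'}$ share $k-d(S,S')$ elements of $U$. They share fewer than $d(S,S')$ elements of $W$. This follows from (B3) for different bundles, and from (B2) and separation within one bundle. Hence a set of size at least $k$ lies in at most one support.

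We check the conditions of Theorem 2.1. If $|Y|\le k-2$, all $f_{ab}(Y)$ vanish.

*Case 1:* $|Y|=k-1$. Here $f_{ab}(Y)=-g(Y+a+b)\le0$. If at most one of $f_{ab}(Y),f_{ac}(Y),f_{bc}(Y)$ is nonzero, the maximum $0$ is attained twice. Otherwise two of the corresponding sets lie in supports, and these supports coincide because the two sets share $k$ elements. Let this be the support of $\eta_S$, and let $\mu_a$ be the minimum of $\eta_S$ on $Y+a$. Then $f_{ab}(Y)=-\min(\mu_a,\mu_b)$, and likewise for the other two pairs. The maximum is again attained twice.

*Case 2:* $|Y|\ge k$. If $Y$ lies in the support of some $\eta_S$, define $\mu_a$ as above. Otherwise put $\mu_a=0$. Then
$$f_{ab}(Y)=\max(\mu_a,\mu_b)-\mu,$$
where $\mu=\lambda$ if $|Y|=k$, and $\mu=g(Y)$ if $|Y|>k$. Since $\mu_a\le\mu$ for all $a$, both conditions hold. □

**Remark 4.1** For $Q=2$ and a separated table, $f$ is the rank function of a paving matroid. Paving matroids are a familiar source of large families of valuated matroids; see Joswig–Schröter [9] and Pendavingh [15]. □

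## 5 Convolution with Graphic Matroids

The sets in (4.3) contain just one element of $W$, so they are exponentially rare in the cube. We shall replace each element of $W$ by a graph, and regard the element as present when two terminals of that graph are connected. A random edge set should rarely connect the terminals, but should usually be one edge away from doing so.

### 5.1 A graph that is usually one edge short

Consider a multigraph with edge set $E$ and two distinct terminals. A set $X\subseteq E$ is *connecting* if it contains a path between the terminals. It is *$L$-critical* if it is not connecting but, for some edge $e$, the set $X+e$ contains such a path with at most $L$ edges.

**Lemma 5.1** *For every integer $K\ge25$ there are $L=O(K\log K)$ and a multigraph with $O(K^4)$ edges in which a uniformly random edge set is connecting with probability at most $1/K$ and is $L$-critical with probability at least $3/4$.*

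(Proof) Put
$$\sigma=400K,\quad M=100\sigma^4,\quad p=\frac{1-1/\sigma}M,\quad \theta=25\sigma^2,\quad L=2\lceil5\sigma\ln\sigma\rceil .$$
On $M$ vertices, join each pair by an independent Poisson number of edges with mean $-2\ln(1-p)$. The expected number of edges is at most $2M$. Fix disjoint vertex sets $A,A'$ of size $100\sigma$. They will be contracted to the two terminals.

Declare each edge open or closed with probability $1/2$. By Poisson thinning, the open and the closed edges form independent multigraphs. In each of them, pairs of vertices are adjacent independently with probability $p$. We make four estimates.

(i) By counting paths, an open path joins $A$ to $A'$ with probability at most
$$(100\sigma)^2\sum_{j\ge1}M^{j-1}p^j\le100/\sigma .$$

(ii) An open path with $L/2$ edges exists with probability at most $M(1-1/\sigma)^{L/2}\le100/\sigma\le0.01$.

(iii) The set $R$ of vertices reachable from $A$ by open paths has size less than $\theta$ with probability at most $0.01$. To see this, use the standard exploration process (Karp [10]), which starts from $A$ and processes one discovered vertex at a time. While fewer than $\theta$ vertices have been discovered, the numbers of new vertices dominate independent binomial variables $\xi_1,\xi_2,\dots$ with parameters $M-\theta$ and $p$. These have mean at least $1-2/\sigma$ and variance at most $1$. If $|R|=i<\theta$, then $100\sigma+\xi_1+\dots+\xi_i\le i$, and so
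$$\sum_{j\le i}(\mathbf E\xi_j-\xi_j)\ge100\sigma-2\theta/\sigma=50\sigma .$$
Kolmogorov's maximal inequality bounds the probability of this by $\theta/(50\sigma)^2=0.01$. The same holds for the set $R'$ reachable from $A'$.

(iv) Given the open edges, if $R$ and $R'$ are disjoint and both have size at least $\theta$, then no closed edge joins them with probability at most $(1-p)^{\theta^2}\le\mathrm e^{-6}$.

By (ii)–(iv), the set of open edges is neither connecting nor $L$-critical with probability at most $0.04$. Apply Markov's inequality, with factor $4$, to three quantities depending on the multigraph: its number of edges, its probability of connection, and its probability of this last event. We obtain a multigraph with at most $8M$ edges for which the two probabilities are at most $400/\sigma=1/K$ and $0.16$. Finally, $1-1/K-0.16\ge3/4$. □

### 5.2 Convolution and direct sum

Apply Lemma 5.1 with $K=|W|$, and take disjoint copies $E_t$ $(t\in W)$ of the edge set $E$. Let $\mathrm{rk}$ denote the rank in the graphic matroid, and put
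$$\Omega=U\cup\bigcup_{t\in W}E_t,\qquad\text{so that}\quad|\Omega|=O(r^{20}),\quad L=O(r^4\log r).$$
For $X\subseteq\Omega$, let $W(X)$ be the set of $t\in W$ for which $X\cap E_t$ is connecting. Define
$$\varphi(X)=f\bigl((X\cap U)\cup W(X)\bigr)+\lambda\sum_{t\in W}\mathrm{rk}(X\cap E_t)-\lambda|W(X)|.\tag{5.1}$$
Finally let $m=r^4$. Suppose that $V$ contains disjoint copies $\Omega_1,\dots,\Omega_m$ of $\Omega$, and put
$$F(X)=\sum_{i=1}^m\varphi(X\cap\Omega_i)\qquad(X\subseteq V).\tag{5.2}$$
All summands use the same table.

**Lemma 5.2** *For every table, $F(\emptyset)=0$ and all marginal values of $F$ are integers in $[0,\lambda]$. If the table is separated, then $F$ is M$^\natural$-concave. If in addition $Q=2$, then $F$ is a matroid rank function.*

(Proof) Adding an element of $U$ changes $\varphi$ by a marginal value of $f$. Adding an edge that makes $X\cap E_t$ connecting raises both the rank and $|W(X)|$ by one, so the change is again a marginal value of $f$. Any other edge changes $\varphi$ by $0$ or $\lambda$. Clearly $\varphi(\emptyset)=0$, and the first assertion follows.

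Regard $t$ as an additional edge between the terminals of $E_t$, and let $\psi_t$ be $\lambda$ times the graphic rank function on $E_t+t$. The convolution of $f$ with all the $\psi_t$, evaluated at $X\cup W$, equals
$$\lambda\sum_{t}\mathrm{rk}(X\cap E_t)+\max_{Z\subseteq W}\Bigl[f\bigl((X\cap U)\cup Z\bigr)+\lambda\,\bigl|W-(Z\cup W(X))\bigr|\Bigr].$$
The marginal values of $f$ lie in $[0,\lambda]$, so the maximum is attained at $Z=W(X)$. The expression therefore equals $\varphi(X)+\lambda|W|$. For a separated table, Lemma 4.2 and Theorem 2.2 now show that $\varphi$ and $F$ are M$^\natural$-concave.

If also $Q=2$, then $F$ is submodular with $F(\emptyset)=0$ and marginal values in $\{0,1\}$. Hence it is a matroid rank function. □

## 6 Agreement with M-concave Functions

Throughout this section we fix an arbitrary outcome of the planted table.

### 6.1 One summand

For each $L$-critical edge set, fix one edge that witnesses its criticality. We define a distribution $\nu$ on $2^\Omega$ in three steps.

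1. Choose a bundle and a group $\gamma$ uniformly. With $p$ the tag of the bundle, put
$$T=\{(i,p(i),w^\gamma(i))\mid i\in J_\gamma\}\subseteq W,\qquad |T|=2Cr .$$
2. Choose independent uniform nonconnecting sets $Z_t\subseteq E_t$ $(t\in W)$, conditioned on at least $Cr$ of the sets $Z_t$ $(t\in T)$ being $L$-critical. Let $T^*$ consist of the first $Cr$ such indices, and let $e_t$ $(t\in T^*)$ be the witnessing edges. Put $Z=\bigcup_tZ_t$.
3. Choose uniformly a set $S$ of the bundle with $\gamma(a(S))=\gamma$, and independently a uniform $t\in T^*$. Output
$$X_{S,t}=S\cup Z\cup\{e_t\}.$$

Before the conditioning in step 2, the expected number of noncritical sets indexed by $T$ is at most $|T|/4$. The condition therefore has probability at least $1/2$.

**Lemma 6.1** *Let $G:2^\Omega\to\mathbf R$ be layerwise M-concave, and let $j$ be an integer with $r+1\le j\le Cr$. Then*
$$\Pr_{X\sim\nu}[G(X)=\varphi(X)]\le\beta_j:=\frac j{Cr}+\binom{Cr}j\binom j{r+1}Q^{r+1-j}.$$

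(Proof) Fix the choices in steps 1 and 2. We have $W(X_{S,t})=\{t\}$. By (4.3) and (5.1),
$$\varphi(X_{S,t})=\alpha-\eta_S(t),$$
where $\alpha$ depends on neither $S$ nor $t$. The group displays every height pattern on $J_\gamma$ exactly once. Hence, as $S$ varies, the vector $(\varphi(X_{S,t}))_{t\in T^*}$ is uniformly distributed on $\Lambda^{T^*}$, where $\Lambda=\{\alpha-\lambda,\dots,\alpha\}$.

Let $S_0$ be the kernel of the bundle. The function
$$\omega(I)=G(S_0\cup Z\cup I),$$
defined on the $(r+1)$-element subsets $I$ of $(U-S_0)\cup\{e_t\mid t\in T^*\}$, is M-concave. Moreover, $G(X_{S,t})=\omega((S-S_0)+e_t)$ and $|S-S_0|=r$.

For a fixed $j$-element set $T'\subseteq T^*$, Lemma 2.3 thus gives
$$\Pr_S\bigl[G(X_{S,t})=\varphi(X_{S,t})\text{ for all }t\in T'\bigr]\le\binom j{r+1}Q^{r+1-j}.$$
Take a union bound over $T'$. For every $S$ outside these events, equality holds for fewer than $j$ of the $Cr$ choices of $t$. □

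**Lemma 6.2** *We have $\nu(X)\le D\,2^{-|\Omega|}$ for all $X\subseteq\Omega$, where $D=O(r^{7/2}\log r)$.*

(Proof) An output $X$ determines $S=X\cap U$, and hence the bundle and the group. It also determines $t$. The set $X\cap E_t$ contains a path of at most $L$ edges between the terminals, and $e_t$ lies on every path between them in this set. So there are at most $L$ possibilities for $Z$.

The set $S$ is uniformly distributed on $\mathcal S$. Given $S$, each value of $Z$ has probability at most
$$2\,(1-1/K)^{-K}\,2^{-K|E|}\le8\cdot2^{-K|E|}.$$
Given $S$ and $Z$, each $t$ has probability at most $1/(Cr)$. Since $|\Omega|=2k+K|E|$ and $|\mathcal S|\ge4^k/(16\sqrt k)$, we may take $D=128L\sqrt k/(Cr)$. □

### 6.2 The direct sum

The next lemma passes from $\nu$ to the uniform distribution.

**Lemma 6.3** *For $j$ as in Lemma 6.1, the agreement of $F$ with every layerwise M-concave function $G:2^V\to\mathbf R$ is at most $\beta_j+\sqrt{D/m}$.*

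(Proof) Define a distribution $\bar\nu$ on $2^V$ as follows. Choose $i\in[m]$ uniformly, draw $X\cap\Omega_i$ from $\nu$, and draw $X-\Omega_i$ uniformly and independently.

Given $i$ and $X'=X-\Omega_i$, the function
$$Y\mapsto G(X'\cup Y)-F(X')\qquad(Y\subseteq\Omega_i)$$
is layerwise M-concave. It equals $\varphi(Y)$ exactly when $G(X'\cup Y)=F(X'\cup Y)$. Lemma 6.1 therefore gives $\Pr_{\bar\nu}[G=F]\le\beta_j$.

The density of $\bar\nu$ with respect to the uniform distribution is
$$\frac1m\sum_{i=1}^m2^{|\Omega|}\,\nu(X\cap\Omega_i).$$
For uniform $X$ this is an average of $m$ independent variables, each with mean $1$ and values in $[0,D]$. Its variance is at most $D/m$. By the Cauchy–Schwarz inequality, the probabilities of any event under the two distributions differ by at most $\sqrt{D/m}$. □

## 7 Indistinguishability

### 7.1 Queries to the table

We allow an algorithm two kinds of access to a table. A *read* returns the entry with a given index. A *search* specifies letters at $r/2$ positions, and returns all entries, with their indices, whose words contain these letters there.

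**Lemma 7.1** *A value of $F$ can be computed with at most $m$ reads and searches.*

(Proof) It suffices to compute $g(Y)$, for $|Y|\ge k+1$, with one access. If two elements of $Y\cap W$ have the same first coordinate, then $g(Y)=0$. Otherwise call $S\in\mathcal S$ a *candidate* if $Y\cap U\subseteq S$ and every $(i,p,x)\in Y\cap W$ has $p=p_S(i)$. The candidates do not depend on the table, and only they can contribute a positive value in (4.2).

If there is at most one candidate, one read suffices. Suppose that $S\ne S'$ are candidates. Then
$$d(S,S')\le k-|Y\cap U|<|Y\cap W|,$$
while their tags agree in at least $|Y\cap W|$ positions. By (B3) they lie in one bundle, and (B2) gives $|Y\cap W|>r/2$. A search for the letters specified by any $r/2$ elements of $Y\cap W$ then returns every entry that can contribute. □

### 7.2 Hiding the groups

Reads are handled by the usual birthday argument. Searches fail because a single entry of a group reveals nothing about $J_\gamma$.

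**Lemma 7.2** *An algorithm making at most $q$ reads and searches has advantage at most $5q^22^{-r/4}$ for uniform and planted tables.*

(Proof) We may assume that the algorithm is deterministic and that $1\le q\le2^r$. Consider the *restricted run*, in which every search returns only matching entries that have already been read. A *surprise* occurs if some search in this run matches an unread entry. Without a surprise, the restricted run equals the true run.

Both distributions of tables are invariant under permutations of the entries. In analyzing the restricted run, we may therefore assume that the successive new entries read are those numbered $1,2,\dots$

For a uniform table, the probability of a surprise is at most $qNz^{-r/2}\le q2^{-r}$.

For a planted table, let $\mathcal E$ be the event that $\gamma(1),\dots,\gamma(q)$ are distinct. It fails with probability at most $q^22^{-r}$. Condition on any map $a\mapsto\gamma(a)$ for which $\mathcal E$ holds. Then $\pi(1),\dots,\pi(q)$ are independent and uniform. Consequently, whatever the sets $J_\gamma$ are, the first $q$ entries are independent and uniform. This has two consequences:

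- The restricted run has the same distribution as for a uniform table.
- The entries read are independent of the sets $J_\gamma$.

Consider a search at a set $P$ of $r/2$ positions, and condition also on the entries read before it. For each of the at most $q$ groups met so far,
$$\Pr\bigl[\,|P\cap J_\gamma|\ge r/4\,\bigr]\le2^{r/2}(\tau/\ell)^{r/4}=2^{-r/4}.$$
If $|P\cap J_\gamma|<r/4$, an unread entry of that group has fresh uniform letters on the more than $r/4$ positions of $P-J_\gamma$. It then matches with probability at most $z^{-r/4}$. An entry of any other group has a uniform word, and matches with probability $z^{-r/2}$. So this search produces a surprise with probability at most
$$q2^{-r/4}+Nz^{-r/4}\le q2^{-r/4}+2^{-r}.$$

Altogether the advantage is at most
$$q2^{-r}+q^22^{-r}+q\,(q2^{-r/4}+2^{-r})\le5q^22^{-r/4}.$$
□

### 7.3 Proof of Theorem 3.1

Given $\varepsilon$, put $C=\lceil8/\varepsilon\rceil$ and $Q=3^C$. There is a constant $c_1$ with $m|\Omega|\le c_1r^{24}$. Let $r$ be the largest multiple of $4$ with $c_1r^{24}\le n$. Then $r=\Theta(n^{1/24})$, and (5.2) defines $F$ on $2^V$.

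Let $\mathcal Y$ be the distribution of $F$ for a uniform table conditioned on being separated. Let $\mathcal N$ be its distribution for a planted table.

Assertion (1) is contained in Lemma 5.2.

For (2), apply Lemma 6.3 with $j=4r$. We have
$$\beta_j\le4/C+3^{Cr}Q^{-2r}\le\varepsilon/2+3^{-Cr},\qquad D/m=O(r^{-1/2}\log r).$$
Hence the agreement is at most $\varepsilon$ for large $n$.

For (3), conditioning on separation changes probabilities by at most $2^{-r}$. By Lemmas 7.1 and 7.2, an algorithm making $q\ge1$ queries has advantage at most
$$5(mq)^22^{-r/4}+2^{-r}\le q^22^{-r/5}$$
for large $r$.

For the last assertion take instead $Q=2$, $C=100$ and $j=85r$. The entropy bound gives $\binom{100r}{85r}\le2^{61r}$, and $\binom{85r}{r+1}\le(85\mathrm e)^{r+1}\le2^{8(r+1)}$. Therefore
$$\beta_j\le0.85+2^{9-15r},$$
and the agreement is at most $9/10$ for large $n$. By Lemma 5.2, $\mathcal Y$ is supported on matroid rank functions. The proof of (3) is unchanged. □

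## 8 Conclusion

The local exchange theorem needs its hypothesis essentially everywhere. On the middle layer, a $2^{-n^{1/25}}$ fraction of exceptions can reduce the agreement with every M-concave function below any fixed constant. No other test with polynomially many queries restores the conclusion.

We have not optimized the exponent $1/24$, and we prove no matching upper bound. Most of the loss comes from the graphs of Lemma 5.1. The present argument leaves open whether testing at constant distance requires $2^{\Omega(n)}$ queries.

## References

[1] M.-F. Balcan and N. J. A. Harvey, Submodular functions: Learnability, structure, and optimization, *SIAM Journal on Computing* **47** (2018), 703–754.

[2] E. Blais and A. Bommireddi, Testing submodularity and other properties of valuation functions, in "Innovations in Theoretical Computer Science (ITCS)," 2017.

[3] E. Blais, J. Brody and K. Matulef, Property testing lower bounds via communication complexity, *Computational Complexity* **21** (2012), 311–358.

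[4] M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *Journal of Computer and System Sciences* **47** (1993), 549–595.

[5] A. W. M. Dress and W. Wenzel, Perfect matroids, *Advances in Mathematics* **91** (1992), 158–208.

[6] A. W. M. Dress and W. Wenzel, Valuated matroids, *Advances in Mathematics* **93** (1992), 214–250.

[7] S. Fujishige and Z. Yang, A note on Kelso and Crawford's gross substitutes condition, *Mathematics of Operations Research* **28** (2003), 463–469.

[8] P. M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM Journal on Computing* **11** (1982), 184–190.

[9] M. Joswig and B. Schröter, Matroids from hypersimplex splits, *Journal of Combinatorial Theory, Series A* **151** (2017), 254–284.

[10] R. M. Karp, The transitive closure of a random digraph, *Random Structures and Algorithms* **1** (1990), 73–93.

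[11] K. Murota, Convexity and Steinitz's exchange property, *Advances in Mathematics* **124** (1996), 272–311.

[12] K. Murota, "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[13] K. Murota and A. Shioura, Simpler exchange axioms for M-concave functions on generalized polymatroids, *Japan Journal of Industrial and Applied Mathematics* **35** (2018), 235–259.

[14] M. Parnas and D. Ron, Testing metric properties, *Information and Computation* **187** (2003), 155–195.

[15] R. Pendavingh, Bounds on the number of cells and the dimension of the Dressian, arXiv:2408.09466, 2024.

[16] H. Reijnierse, A. van Gellekom and J. A. M. Potters, Verifying gross substitutability, *Economic Theory* **20** (2002), 767–776.

[17] F. Rincón, Local tropical linear spaces, *Discrete and Computational Geometry* **50** (2013), 700–713.

[18] C. Seshadhri and J. Vondrák, Is submodularity testable?, *Algorithmica* **69** (2014), 1–25.
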